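# Coarse-to-Fine Gradient Descent Finds Lipschitz Solutions of the Isometric Embedding Equations in Codimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be trained to solve a partial differential equation (PDE) by minimizing the squared residual, and convergence proofs for this method usually rest on a nondegenerate linearization. We study the isometric embedding equations for a closed connected Riemannian $n$-manifold in $\mathbb R^{n+1}$, which in general have no smooth solution. We train the output weights of a two-layer sinusoidal network, one for each chart, by gradient flow on the unregularized least-squares loss. The weights have a Gaussian initialization and are unmasked one octave of frequencies at a time, and the learning rate of each neuron is the inverse of its age. We prove that for every smooth metric the network converges almost surely to a Lipschitz map that satisfies the equations almost everywhere. This covers all closed connected surfaces with target $\mathbb R^3$, without any curvature condition or good initial guess. The loss decays polynomially in the number of stages, while the width grows exponentially. The limit is not claimed to be $C^1$ or injective. We also extend the result to the eikonal equation in dimension $n\ge2$.

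## 1. Introduction

Physics-informed neural networks turn a PDE into an optimization problem: the unknown is represented by a network, and the squared residual is minimized by gradient descent (Raissi et al., 2019). For linear PDEs, convergence can be proved by over-parametrization (Du et al., 2019; Luo & Yang, 2020). Recently Sirignano et al. (2026) proved convergence to the solution for a class of semilinear elliptic equations, assuming that the linearized operator is surjective at every function. These arguments work because the residual vanishes whenever the gradient of the loss does.

Feng et al. (2023) proposed the isometric embedding of a surface in $\mathbb R^3$ as a test case for nonlinear equations. They proved that gradient flow on a wide $\mathrm{ReLU}^2$ network fits the two diagonal equations at finitely many sample points, provided the initial predictions are close to their targets. Their surface is the graph of a function $h$, which forces $g-I=\nabla h\otimes\nabla h$ to have rank at most one. The question behind their work remains: *does gradient descent, from a random initialization, solve the full system in $\mathbb R^3$ for an arbitrary metric?*

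The low target dimension is the main obstacle. The loss has critical points with nonzero residual, and there may be no smooth solution at which to linearize. For instance, no closed surface of nonpositive curvature has a smooth isometric immersion in $\mathbb R^3$. Rough solutions do exist, by the convex integration method of Nash (1954), Kuiper (1955) and Gromov (1986). That method superposes corrugations given by explicit formulas, and Borrelli et al. (2012) implemented it for a flat torus. Optimization methods perform well in experiments (Chern et al., 2019). Gao et al. (2026) proved convergence of a finite element continuation method for surfaces of positive curvature, where a smooth solution exists. We know of no global convergence theorem for a gradient method with a general metric in codimension one.

In this paper we prove such a theorem, for closed connected manifolds of any dimension. We use Fourier features (Tancik et al., 2020) and unmask their frequencies from coarse to fine, as is common for coordinate networks (Hertz et al., 2021; Lin et al., 2021). With learning rates that decay with the age of a neuron, the network converges almost surely to a Lipschitz map that solves the equations almost everywhere. With constant learning rates, the loss still tends to zero. The architecture, the initialization and the schedule do not depend on the metric, and the algorithm never computes a normal vector or a corrugation. There are three restrictions. Only output weights are trained. The width needed by our proof is exponential in a power of the inverse accuracy. The limit may have folds and self-intersections.

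Several ideas in the proof have a history. The instability of compressed membranes is the basis of tension field theory (Pipkin, 1986). The unused normal direction plays the role that rank deficiency plays in low-rank semidefinite optimization (Journée et al., 2010). Escape from saddle points by isotropic noise was analyzed by Jin et al. (2017), with bounds that depend logarithmically on the dimension and polynomially on smoothness constants. Both are too large here, and we prove a dimension-free substitute. Our truncation lemma is a quantitative relative of a theorem of Müller (1999), and deducing convergence from a gradient inequality follows Łojasiewicz (1963). The existence of Lipschitz solutions is classical, although we do not use it. Our contribution is that training converges to one.

## 2. Preliminaries

### 2.1. Sinusoidal Networks and Coarse-to-Fine Training

Let $M$ be a smooth closed connected $n$-manifold and let $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. Fix charts $\psi_\alpha:U_\alpha\to\mathbb T^n$, $1\le\alpha\le q$, and a smooth partition of unity $\chi_\alpha\in C_c^\infty(U_\alpha)$. We consider the network

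$$u_{\mathbf a}(x)=\sum_{\alpha=1}^q\chi_\alpha(x)\sum_{k\in\mathbb Z^n}a_{\alpha,k}\,\frac{\sigma(k\cdot\psi_\alpha(x))}{\sqrt{1+|k|^2}},\qquad \sigma=\cos+\sin, \tag{1}$$

with output weights $a_{\alpha,k}\in\mathbb R^D$. For $M=\mathbb T^n$ one chart suffices, and (1) is an ordinary two-layer network. The functions $\sigma(k\cdot x)/\sqrt{1+|k|^2}$ form an orthonormal basis of $H^1(\mathbb T^n)$ with normalized measure. We may therefore identify $\mathbf a$ with a $q$-tuple of maps on $\mathbb T^n$, and its Euclidean norm $\|\mathbf a\|$ with their $H^1$ norm.

Band $0$ consists of the neurons with $|k|\le1$, and band $j\ge1$ of those with $2^{j-1}<|k|\le2^j$. Let $E_j$ be the space of weights of band $j$. Put $m_j=\dim E_j\asymp2^{nj}$ and $V_j=E_0\oplus\dots\oplus E_j$. Fix any $\mathbf a_0\in V_0$, and initialize the other bands independently by $\boldsymbol\zeta_j\sim N(\mathbf 0,\mu_jm_j^{-1}I_{E_j})$. The parameters of the schedule are

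$$\mu_j=j^{-3/2},\qquad T_j=j^{\tau},\qquad \tau=\frac1{4(n+3)^2}.$$

Stage $j\ge1$ unmasks band $j$ and runs gradient flow for a loss $L$ on $V_j$ for time $T_j$:

$$\frac{d\mathbf a}{dt}=-\Lambda_j\nabla L(\mathbf a),\qquad \mathbf a(0)=\mathbf a_{j-1}+\boldsymbol\zeta_j,\qquad \mathbf a_j=\mathbf a(T_j). \tag{2}$$

Here $\Lambda_j$ multiplies band $i\le j$ by a deterministic learning rate $\lambda_{ij}$. The rates are *admissible* if $\frac1{j+1}\le\lambda_{ij}\le1$ and $\lambda_{jj}=1$. The constant rates $\lambda_{ij}=1$ are admissible, and so are the *inverse-age rates*

$$\lambda_{ij}=\frac1{j-i+1}. \tag{3}$$

### 2.2. Isometric Maps into Low Dimensional Euclidean Spaces

Let $g$ be a smooth metric on $M$. Integrals over $M$ use the normalized Riemannian volume. For $u:M\to\mathbb R^D$ we write

$$F=du,\qquad S=F^\top F-I,$$

where transposes and Frobenius norms are taken with respect to $g$. The isometric embedding equations $\partial_iu\cdot\partial_ju=g_{ij}$ say that $S=0$. We split $S=S_+-S_-$ into its positive and negative parts, called *tension* and *compression*. A map is *short* if $\operatorname{Lip}(u)\le1$ and *strictly short* if $\operatorname{Lip}(u)<1$.

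The loss of $u=u_{\mathbf a}$ is

$$L(\mathbf a)=\frac14\int_M|S|^2+\frac12|\ell(u-\bar u)|^2. \tag{4}$$

The second term is an optional data term. In it, $\ell:L^2(M;\mathbb R^D)\to\mathbb R^r$ is a bounded linear map and $\bar u$ is a smooth strictly short map. The plain problem is the case $\ell=0$, $\bar u=0$.

## 3. Main Results

### 3.1. Gradient Descent for the Isometric Embedding Equations

The main result is the following.

**Theorem 3.1.** *Let $(M,g)$ be a smooth closed connected Riemannian $n$-manifold and let $D\ge n+1$. Train the network (1) on the loss (4) by the scheme (2).*

*(i) For any admissible rates, almost surely*

$$L(\mathbf a_j)=O\Big(\big(j^{-\tau}\log^2j\big)^{\frac{n+4}{n+3}}\Big),$$

*where the implied constant is random.*

*(ii) For the inverse-age rates (3), almost surely the weights converge in Euclidean norm, and $u_{\mathbf a_j}$ converges in $W^{1,4}(M;\mathbb R^D)$ to a 1-Lipschitz map $u_\infty$ with*

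$$du_\infty^\top du_\infty=I\quad\text{almost everywhere},\qquad \ell(u_\infty)=\ell(\bar u).$$

For surfaces we have $\tau=1/100$, and the convergence in (ii) is also uniform. A smooth metric given near a compact planar domain extends, after rescaling the coordinates, to $\mathbb T^2$. The theorem therefore also produces Lipschitz solutions of the local problem, with an ordinary two-layer network.

The data term gives a Lipschitz form of the approximation statement in the Nash–Kuiper theorem.

**Corollary 3.2.** *Let $\varepsilon>0$, and let $\ell$ record the averages over finitely many balls of diameter at most $\varepsilon/2$ that cover $M$. Then the limit in Theorem 3.1(ii) satisfies $\sup_M|u_\infty-\bar u|\le\varepsilon$.*

*Proof.* The map $u_\infty-\bar u$ is 2-Lipschitz and has average zero on each ball. □

Any given accuracy is reached with finitely many neurons, samples and steps.

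**Corollary 3.3.** *In the setting of Theorem 3.1(ii), let $\varepsilon,\delta>0$. Replace the integral in (4) by an average over independent uniform sample points, and replace each stage by equal explicit gradient descent steps. There is $J$ such that, with sufficiently many samples and steps per stage, the following holds with probability at least $1-\delta$. After $J$ stages the network has loss (4) at most $\varepsilon$, and it is within $\varepsilon$ in $W^{1,4}$ of a Lipschitz solution.*

*Proof.* Choose $J$ so that $\mathbf a_J$ has both properties, with $\varepsilon/2$, with probability at least $1-\delta/2$. On $V_J$ the empirical loss is a quartic polynomial whose coefficients converge almost surely to those of $L$. Euler's method and continuous dependence on the vector field show that the final iterate converges almost surely to $\mathbf a_J$ as the numbers of samples and steps increase. □

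To see why the theorem should hold, take $\ell=0$. A fast normal oscillation with wave vector $\xi$ has second variation proportional to $\langle S\xi,\xi\rangle$, so a stable map should have $S\succeq0$. Stationarity under dilation gives $\int(|S|^2+\operatorname{tr}S)=0$, and then $S=0$.

The proof makes this quantitative along the trajectory. Proposition A.3 is a gradient inequality whose main error term is the compression. Proposition A.4 shows that compression makes a polynomial fraction of the new band unstable, provided the recent bands carry little weight. Proposition A.6 shows that the random initial weights then release much more loss than they add. The total release is finite, so at most stages the compression is small and the gradient inequality applies. The details are in Appendix A.

### 3.2. Gradient Descent for the Eikonal Equation

The same mechanism applies to the scalar equation $|du|=1$. Oscillations along the level sets of $u$ take the place of normal oscillations.

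**Theorem 3.4.** *Let $(M,g)$ be as in Theorem 3.1, with $n\ge2$. Let $D=1$ and use $S=|du|^2-1$ in (4). Then both parts of Theorem 3.1 hold, the limiting equation being $|du_\infty|=1$ almost everywhere.*

The proof is in Appendix B.

## 4. Conclusion

Coarse-to-fine gradient flow with inverse-age learning rates finds a Lipschitz solution of the isometric embedding equations in codimension one, for every smooth metric on a closed connected manifold. The proof uses the instability of compression where over-parametrization arguments use a positive definite Gram matrix, so it applies even when there is no smooth solution. We do not know whether polynomial width suffices, whether the maps converge under constant learning rates, or whether a variant of the loss yields $C^1$ embeddings.

## References

Borrelli, V., Jabrane, S., Lazarus, F., and Thibert, B. Flat tori in three-dimensional space and convex integration. *Proc. Natl. Acad. Sci. USA*, 109:7218–7223, 2012.

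Chern, A., Knöppel, F., Pedit, F., Pinkall, U., and Schröder, P. Finding conformal and isometric immersions of surfaces. arXiv:1901.09432, 2019.

Du, S. S., Zhai, X., Póczos, B., and Singh, A. Gradient descent provably optimizes over-parameterized neural networks. In *ICLR*, 2019.

Feng, Y., Li, S., Panageas, I., and Wang, X. Embedding surfaces by optimizing neural networks with prescribed Riemannian metric and beyond. 2023.

Gao, G., Hu, K., Li, B., and Zhang, G. Finite element methods for isometric embedding of Riemannian manifolds. arXiv:2602.18722, 2026.

Gromov, M. *Partial Differential Relations*. Springer, 1986.

Hertz, A., Perel, O., Giryes, R., Sorkine-Hornung, O., and Cohen-Or, D. SAPE: Spatially-adaptive progressive encoding for neural optimization. In *NeurIPS*, 2021.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. How to escape saddle points efficiently. In *ICML*, 2017.

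Journée, M., Bach, F., Absil, P.-A., and Sepulchre, R. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20:2327–2351, 2010.

Kuiper, N. H. On $C^1$-isometric imbeddings I, II. *Indag. Math.*, 17:545–556, 683–689, 1955.

Lin, C.-H., Ma, W.-C., Torralba, A., and Lucey, S. BARF: Bundle-adjusting neural radiance fields. In *ICCV*, 2021.

Łojasiewicz, S. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pp. 87–89. CNRS, 1963.

Luo, T. and Yang, H. Two-layer neural networks for partial differential equations: Optimization and generalization theory. arXiv:2006.15733, 2020.

Müller, S. A sharp version of Zhang's theorem on truncating sequences of gradients. *Trans. Amer. Math. Soc.*, 351:4585–4597, 1999.

Nash, J. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.

Pipkin, A. C. The relaxed energy density for isotropic elastic membranes. *IMA J. Appl. Math.*, 36:85–99, 1986.

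Raissi, M., Perdikaris, P., and Karniadakis, G. E. Physics-informed neural networks. *J. Comput. Phys.*, 378:686–707, 2019.

Sirignano, J., Spiliopoulos, K., and Cohen, S. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.

Tancik, M., et al. Fourier features let networks learn high frequency functions in low dimensional domains. In *NeurIPS*, 2020.

## A. Proof of Theorem 3.1

Constants $c,C>0$ may depend on $(M,g)$, $D$, the charts and cutoffs, $\ell$, $\bar u$, and a bound $A$ when one is assumed. They never depend on $j$. We write $N=2^j$ and take $\nabla L$ and $\nabla^2L$ on $V_j$. For $u=u_{\mathbf a}$ and $Z=du_{\mathbf v}$,

$$\langle\nabla L(\mathbf a),\mathbf v\rangle=\int\langle FS,Z\rangle+\ell(u-\bar u)\cdot\ell(u_{\mathbf v}), \tag{5}$$

$$\langle\nabla^2L(\mathbf a)\mathbf v,\mathbf v\rangle=\int\Big(\langle S,Z^\top Z\rangle+\tfrac12|F^\top Z+Z^\top F|^2\Big)+|\ell(u_{\mathbf v})|^2. \tag{6}$$

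Note that $S\succeq-I$ and $|F|^4\le C(1+|S|^2)$.

Let $\mathbf a^{(i)}$ be the component of $\mathbf a\in V_j$ in band $i$. The weight carried by the recent bands is measured by

$$\omega_j(\mathbf a)=\sum_{i\le j}2^{i-j}\|\mathbf a^{(i)}\|.$$

From the definitions,

$$N^{-1}\|\mathbf a\|\le\omega_j(\mathbf a)\le2\|\mathbf a\|,\qquad\|u_{\mathbf a}\|_{H^1}\le C\|\mathbf a\|,\qquad\|u_{\mathbf a}\|_{H^2}\le CN\omega_j(\mathbf a). \tag{7}$$

In particular $\nabla^2L\succeq-CI$.

Every neuron has $C^1$ norm at most $C$, and $\dim V_j\le Cm_j$. Hence, if $\mathbf v$ is a centered Gaussian vector in $V_j$ with covariance at most $\mu_jm_j^{-1}I$, then

$$\mathbb E\big(|u_{\mathbf v}(x)|^2+|du_{\mathbf v}(x)|^2\big)\le C\mu_j\quad\text{for every }x\in M. \tag{8}$$

Fix a smooth even function $\mathsf m:\mathbb R^n\to[0,1]$ that is supported in the unit ball and equals one on the ball of radius $1/2$. For $R\ge1$ let $P_R$ be the Fourier multiplier $\mathsf m(k/R)$ on $\mathbb T^n$. It is convolution with a rescaled Schwartz function of integral one, so

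$$\|P_Rf\|_\infty+R^{-1}\|\nabla P_Rf\|_\infty\le C\|f\|_\infty,\qquad\|f-P_Rf\|_s\le CR^{-1}\|\nabla f\|_s\quad(s=2,\infty). \tag{9}$$

### A.1. A Gradient Inequality up to Compression

**Lemma A.1.** *There are linear maps $R_j:H^1(M;\mathbb R^D)\to V_j$ and an integer $i_0$ such that, with $Q_jf=u_{R_jf}$,*

$$\|R_jf\|\le C\|f\|_{H^1},\qquad\|f-Q_jf\|_{C^1}\le CN^{-1}\|f\|_{C^2},$$

*and $\|u_{\mathbf b}-Q_ju_{\mathbf b}\|_{C^1}\le CN^{-1}\|\mathbf b\|$ for $\mathbf b\in V_{j-i_0}$.*

*Proof.* Choose $\tilde\chi_\alpha\in C_c^\infty(U_\alpha)$ equal to one on $\operatorname{supp}\chi_\alpha$. Put $f_\alpha=(\tilde\chi_\alpha f)\circ\psi_\alpha^{-1}$, extended by zero, and $R_jf=(P_Nf_\alpha)_\alpha$. Then

$$f-Q_jf=\sum_\alpha\chi_\alpha\,(f_\alpha-P_Nf_\alpha)\circ\psi_\alpha.$$

The first bound is immediate, and the second follows from (9).

For the last bound, let $f$ be one neuron, from chart $\beta$, with $|k|\le2^{-i_0}N$. The Fourier coefficient of $f_\alpha$ at a frequency $|l|\ge N/2$ is a sum of two oscillatory integrals. They have fixed smooth amplitudes and phases $\pm k\cdot\psi_\beta\psi_\alpha^{-1}(x)-l\cdot x$. For large $i_0$, these phases have gradient at least $|l|/2$ and derivatives of each order $O(|l|)$. Integration by parts bounds the coefficient by $C_s|l|^{-s}$ for every $s$. Now sum over $l$ and over the $O(N^n)$ neurons. □

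**Lemma A.2.** *There is $s_0>0$, depending only on $(M,g)$, with the following property. Let $u$ be smooth, with $\|u\|_{H^1}\le A$ and $\int|S|^2\le4\eta^{n+4}$, where $0<\eta\le A$. For $0<s\le\min(\eta,s_0)$ there is a smooth map $w$ with*

$$\operatorname{Lip}(w)\le1+C\eta,\qquad\|w\|_{C^2}\le C/s,\qquad\|u-w\|_{H^1}\le C(\eta+s\|u\|_{H^2}).$$

*Proof.* Embed $M$ smoothly, not necessarily isometrically, in $\mathbb R^{2n+1}$. Let $\pi$ be the nearest point projection onto $M$, and let $\varrho$ be a smooth probability density supported in the unit ball. For a small function $r\ge0$ on $M$ define

$$\mathcal M_rf(x)=\int f\big(\pi(x+r(x)y)\big)\varrho(y)\,dy.$$

We first find $w_0$ with

$$\operatorname{Lip}(w_0)\le1+C\eta,\qquad\|du-dw_0\|_2\le C\eta. \tag{10}$$

If $\eta$ is bounded below, a constant map will do. So assume that $\eta$ is small.

Put $h=(\|du\|_{\rm op}-1)_+\le|S|$. Let $G$ be the closed set of points $x$ such that the average of $h^2$ over every ball centered at $x$ is at most $\eta^{n+2}$. By the Hardy–Littlewood maximal inequality, $M\setminus G$ has measure at most $C\eta^2$. In particular $G$ is nonempty. Set $r=\eta\operatorname{dist}(\cdot,G)$ and $w_0=\mathcal M_ru$.

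For $|y|\le1$, the map $x\mapsto\pi(x+r(x)y)$ is $(1+C\eta)$-Lipschitz on $(M,g)$. Hence, almost everywhere,

$$\|dw_0\|_{\rm op}\le(1+C\eta)(1+\mathcal M_rh).$$

On $G$ we have $\mathcal M_rh=h\le\eta$. For $x\notin G$, the law of $\pi(x+r(x)y)$ has density at most $Cr(x)^{-n}$. It is supported in the ball of radius $2\operatorname{dist}(x,G)$ about a nearest point of $G$. Therefore

$$(\mathcal M_rh)^2\le\mathcal M_r(h^2)\le C\eta^{-n}\eta^{n+2}=C\eta^2,$$

which gives the first part of (10). Since $w_0=u$ on $G$, their differentials agree almost everywhere on $G$. Thus $\|du-dw_0\|_2^2\le C\int_{M\setminus G}(1+h^2)\le C\eta^2$, which is the second part.

Add a constant to $w_0$ so that it has the same mean as $u$. Then $\|u-w_0\|_{H^1}\le C\eta$ and $\|w_0\|_\infty\le C$. For the constant radius $s$, the function $\mathcal M_sf$ is the restriction to $M$ of a mollification of $f\circ\pi$, and the maps $x\mapsto\pi(x+sy)$ are diffeomorphisms within $Cs$ of the identity in $C^1$. Consequently $\mathcal M_s$ is uniformly bounded on $H^1$, and

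$$\operatorname{Lip}(\mathcal M_sf)\le(1+Cs)\operatorname{Lip}(f),\quad\|\mathcal M_sf\|_{C^2}\le\frac Cs\|f\|_{W^{1,\infty}},\quad\|f-\mathcal M_sf\|_{H^1}\le Cs\|f\|_{H^2}.$$

Take $w=\mathcal M_sw_0$ and write $u-w=(u-\mathcal M_su)+\mathcal M_s(u-w_0)$. □

**Proposition A.3.** *If $\mathbf a\in V_j$ and $L(\mathbf a)\le A$, then*

$$L(\mathbf a)^{\frac{n+3}{n+4}}\le C\big(\|\nabla L(\mathbf a)\|+\|S_-\|_2+\omega_j(\mathbf a)+2^{-j}\big).$$

*Proof.* Write $u=u_{\mathbf a}$. The bound on the loss controls $\|du\|_2$ and $|\ell(u)|$. After subtracting a constant map in $\ker\ell$, of size at most $C\|\mathbf a\|$, we may assume that $\|u\|_{H^1}\le C$. Constants are represented by the neurons with $k=0$. So this subtraction leaves $L$, $\nabla L$ and $S$ unchanged, and by (7) it multiplies $\omega=\omega_j(\mathbf a)$ by at most $C$.

Put $\eta=L(\mathbf a)^{1/(n+4)}$. We may assume that $\omega+N^{-1}\le c_0\eta^2$ for a small constant $c_0$, since otherwise the claim follows from $\eta^{n+3}\le C\eta^2$. In particular $j$ is large and $\omega$ is small.

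*Step 1: a nearly short network.* Apply Lemma A.2 with $s=1/(\eta N)$. By (7), $\|u-w\|_{H^1}\le C\eta$. By Lemma A.1, the vector $\mathbf b=R_jw$ satisfies $\|\mathbf b\|\le C$ and $\operatorname{Lip}(u_{\mathbf b})\le1+C\eta$.

Split $\mathbf a=\mathbf a'+\mathbf a''$, where $\mathbf a'$ is the component in $V_{j-i_0}$, so that $\|\mathbf a''\|\le C\omega$. Put

$$\mathbf c_1=\mathbf a''+R_j(u_{\mathbf a'}-w),\qquad e=u_{\mathbf a'}-Q_ju_{\mathbf a'}.$$

Then

$$u-u_{\mathbf c_1}=u_{\mathbf b}+e,\qquad\|\mathbf c_1\|\le C\eta,\qquad\|e\|_{C^1}\le C\omega.$$

It follows that $|\ell(u_{\mathbf b}-\bar u)|\le C\eta$.

*Step 2: a short network that fits the data.* Networks are dense in $L^2$. So, on the range of $\ell$, the map $\mathbf v\mapsto\ell(u_{\mathbf v})$ has a linear right inverse $B$ with values in a fixed space $V_{j_1}$. For a fixed large $j_2\ge j_1$, the vector $\bar{\mathbf a}=R_{j_2}\bar u+B\ell(\bar u-Q_{j_2}\bar u)$ satisfies $\ell(u_{\bar{\mathbf a}})=\ell(\bar u)$ and $\operatorname{Lip}(u_{\bar{\mathbf a}})\le1-\delta_0$ for some $\delta_0>0$.

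For $\kappa\in[0,1]$ define

$$\mathbf h=B\ell\big((1-\kappa)(\bar u-u_{\mathbf b})-e\big),\qquad w^*=(1-\kappa)u_{\mathbf b}+\kappa u_{\bar{\mathbf a}}+e+u_{\mathbf h}.$$

Then $\ell(w^*)=\ell(\bar u)$ and

$$\operatorname{Lip}(w^*)\le(1-\kappa)(1+C\eta)+\kappa(1-\delta_0)+C\omega.$$

Choose $\kappa=\min(1,C'\eta)$ with $C'$ large. Then $w^*$ is short, provided $c_0$ is small. Moreover $u-w^*=u_{\mathbf c}$, where $\mathbf c=\mathbf c_1+\kappa(\mathbf b-\bar{\mathbf a})-\mathbf h\in V_j$ has norm at most $C\eta$.

*Step 3: testing the gradient.* Put $Z=du_{\mathbf c}=F-dw^*$. Since $w^*$ is short,

$$F^\top Z+Z^\top F=F^\top F-(dw^*)^\top dw^*+Z^\top Z\succeq S.$$

Hence $\langle FS_+,Z\rangle\ge\frac12|S_+|^2$. Also $|FS_-|\le|S_-|$, because $F^\top F\preceq I$ on the range of $S_-$. Now (5) gives

$$\langle\nabla L(\mathbf a),\mathbf c\rangle\ge2L(\mathbf a)-\tfrac12\|S_-\|_2^2-\|S_-\|_2\|Z\|_2.$$

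Each of $\|\mathbf c\|$, $\|Z\|_2$ and $\|S_-\|_2$ is at most $C\eta$. Thus $L(\mathbf a)\le C\eta(\|\nabla L(\mathbf a)\|+\|S_-\|_2)$, and we divide by $\eta$. □

### A.2. Compression Gives Many Unstable Directions

For $\mathbf a\in V_j$ let $H=\Lambda_j^{1/2}\nabla^2L(\mathbf a)\Lambda_j^{1/2}$. For $\theta>0$ let $\Pi$ be the spectral projection of $H$ onto the eigenvalues in $(-\infty,-\theta]$. The unstable fraction of band $j$ is

$$\rho_j(\mathbf a,\theta)=\mu_j^{-1}\,\mathbb E\|\Pi\boldsymbol\zeta_j\|^2.$$

Equivalently, $m_j\rho_j$ is the trace of the quadratic form $\Pi$ restricted to $E_j$.

**Proposition A.4.** *Let $\mathbf a\in V_j$, $L(\mathbf a)\le A$ and $0<\theta\le c$. If*

$$\omega_j(\mathbf a)+2^{-j}\le\theta^{3(n+5)}\qquad\text{and}\qquad\|S_-\|_2\ge C\theta,$$

*then $\rho_j(\mathbf a,\theta)\ge\theta^{(n+1)(n+5)}$.*

*Proof.* Put $\epsilon=\theta^{n+5}$, so that $\omega_j(\mathbf a)+N^{-1}\le\epsilon^3$. Let $K\ge1$ be a constant, fixed in Step 3, and assume that $\|S_-\|_2^2\ge n(9K^2+1)\theta^2$.

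*Step 1: a direction of compression.* Since $S\succeq-I$, the set where $\lambda_{\min}(S)\le-3K\theta$ has measure at least $\theta^2$. Since $\int|F|^4\le C$, we have $|F|^2\le C/\theta$ outside a set of measure $\theta^2/2$. Hence there are an index $\alpha$ and a set $\Sigma$ of measure at least $c\theta^2$ on which both inequalities hold and $\chi_\alpha\ge1/q$.

We work in chart $\alpha$. Regard a Euclidean unit vector $\xi\in\mathbb R^n$ as a covector field, and let $\xi^\sharp$ be its $g$-dual. Define

$$s_\xi=\langle S\xi^\sharp,\xi^\sharp\rangle,\qquad\phi=\big(\chi_\alpha-\tfrac1{2q}\big)_+\big(-s_\xi-K\theta|\xi^\sharp|^2\big)_+. \tag{11}$$

At a point of $\Sigma$, every unit vector $e$ within angle $c\theta$ of a lowest eigenvector of $S$ satisfies

$$\langle Se,e\rangle\le-3K\theta+c^2\theta^2|F|^2\le-2K\theta.$$

So $\phi\ge c\theta$ at that point for a fraction at least $c\theta^{n-1}$ of all $\xi$. By Fubini's theorem we can fix $\xi$ with

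$$\int\phi^2\ge c\theta^{n+3}. \tag{12}$$

*Step 2: an almost normal amplitude.* Define the $D\times D$ matrix field

$$\Psi=\phi\,(I+\epsilon^{-1}FF^\top)^{-1},$$

extended by zero to $\mathbb T^n$. Since $D>n$, the matrix $FF^\top$ has a kernel. The singular value decomposition gives

$$\phi\le|\Psi|\le C,\qquad|F^\top\Psi|^2\le C\epsilon. \tag{13}$$

The map $F\mapsto(I+\epsilon^{-1}FF^\top)^{-1}$ is $C\epsilon^{-1/2}$-Lipschitz. Also $|\nabla\phi|\le C(1+|F|+|\nabla F|)$, because $|F\xi^\sharp|\le C$ where $\phi\ne0$. By (7), $\|\Psi\|_{H^1}\le C\epsilon^{-1/2}N\epsilon^3$. By (9), the field $\Phi=P_{\epsilon N}\Psi$ therefore satisfies

$$\|\Phi\|_\infty\le C,\qquad\|\nabla\Phi\|_\infty\le C\epsilon N,\qquad\|\Phi-\Psi\|_2\le C\epsilon. \tag{14}$$

*Step 3: a random corrugation.* Choose independently and uniformly a standard basis vector $e$ of $\mathbb R^D$, a phase $\vartheta\in[0,2\pi]$, and a lattice point $k$ in the ball of radius $\epsilon N$ about $\frac34N\xi$. As $\epsilon N\ge\epsilon^{-2}$, this ball contains at least $c(\epsilon N)^n$ lattice points. Put

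$$v(x)=|k|^{-1}\sin(k\cdot x+\vartheta)\,\Phi(x)e.$$

All frequencies of $v$ lie in band $j$. So $v$ defines a vector $\mathbf v\in E_j$ with $u_{\mathbf v}=\chi_\alpha v$. By (14), $du_{\mathbf v}$ is bounded, and it differs by at most $C\epsilon$ in $L^2$ from the bounded field

$$\chi_\alpha\cos(k\cdot x+\vartheta)\,\Psi e\otimes\xi.$$

The integrand in (6) is a quadratic form in $Z$ whose coefficients are bounded in $L^2$. Replacing $du_{\mathbf v}$ by this field therefore costs at most $C\epsilon$. At $Z=f\otimes\xi$ the integrand is at most $s_\xi|f|^2+C|F^\top f|^2$. The data term is $O(N^{-2})$. Using (13), we obtain

$$\mathbb E\langle\nabla^2L(\mathbf a)\mathbf v,\mathbf v\rangle\le\frac1{2D}\int\chi_\alpha^2s_\xi|\Psi|^2+C\epsilon\le-c_1K\theta\int|\Psi|^2+C\epsilon.$$

Similarly $\mathbb E\|\mathbf v\|^2\le C_1\int|\Psi|^2+C\epsilon$. The constants $c_1,C_1$ do not depend on $K$, so we fix $K$ with $c_1K\ge C_1+1$. Since $\Lambda_j\mathbf v=\mathbf v$, it follows from (12) and (13) that, for small $\theta$,

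$$\mathbb E\langle(H+\theta I)\mathbf v,\mathbf v\rangle\le-\theta\int\phi^2+C\epsilon\le-c\theta^{n+4}.$$

From $H\succeq-CI$ we get $H+\theta I\succeq-C\Pi$. Hence

$$\mathbb E\|\Pi\mathbf v\|^2\ge c\theta^{n+4}. \tag{15}$$

*Step 4: comparison with isotropic noise.* Let $\mathbf b\in E_j$ have component $b_\alpha$ in chart $\alpha$. Then

$$\langle\mathbf v,\mathbf b\rangle=|k|^{-1}\int_{\mathbb T^n}\sin(k\cdot x+\vartheta)\;\Phi e\cdot(1-\Delta)b_\alpha .$$

Averaging over $k$ and applying Bessel's inequality gives

$$\mathbb E\langle\mathbf v,\mathbf b\rangle^2\le\frac{C\|(1-\Delta)b_\alpha\|_2^2}{N^2(\epsilon N)^n}\le\frac{C\|\mathbf b\|^2}{\epsilon^nm_j}.$$

So the second moment matrix of $\mathbf v$ is at most $C\epsilon^{-n}m_j^{-1}I_{E_j}$, and $\mathbb E\|\Pi\mathbf v\|^2\le C\epsilon^{-n}\rho_j(\mathbf a,\theta)$. With (15), this yields $\rho_j\ge c\theta^{n+4}\epsilon^n\ge\epsilon^{n+1}$ for small $\theta$. □

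### A.3. Dimension-Free Escape

We first bound the cost of unmasking a band.

**Lemma A.5.** *For $\mathbf a\in V_{j-1}$, the variable $X=L(\mathbf a+\boldsymbol\zeta_j)-L(\mathbf a)$ satisfies*

$$|\mathbb EX|\le C\mu_j(1+L(\mathbf a)),\qquad\mathbb EX^2\le C\mu_j(1+L(\mathbf a))^2.$$

*Proof.* The variable $X$ is a quartic polynomial in $\boldsymbol\zeta_j$ without constant term. By Hölder's inequality, its part of degree $s$ is bounded by $C(1+L(\mathbf a))\|u_{\boldsymbol\zeta_j}\|_{W^{1,4}}^s$. Its linear part has mean zero. By (8), $\mathbb E\|u_{\boldsymbol\zeta_j}\|_{W^{1,4}}^s\le C\mu_j^{s/2}$ for $s\le8$. □

Run stage $j$ from $\mathbf a+\boldsymbol\zeta_j$, where $\mathbf a\in V_{j-1}$ is fixed. The loss released during the stage is

$$\mathcal D=L(\mathbf a(0))-L(\mathbf a(T_j))=\int_0^{T_j}\|\Lambda_j^{-1/2}\dot{\mathbf a}\|^2dt=\int_0^{T_j}\|\Lambda_j^{1/2}\nabla L\|^2dt. \tag{16}$$

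The same identity on shorter intervals rules out blow-up, so the flow exists throughout the stage. Put $\Delta_j(\mathbf a)=\mathbb E\mathcal D$ and $\theta_j=T_j^{-1}\log^2j$.

**Proposition A.6.** *Let $j\ge2$, $\mathbf a\in V_{j-1}$, $L(\mathbf a)\le A$ and $\Delta_j(\mathbf a)\le1/j$. Then*

$$\rho_j(\mathbf a,\theta_j)\le C\,T_j^2\,j^{-1/4}\log j.$$

*Proof.* We drop the index $j$ from $T,\mu,\theta,\Lambda,\boldsymbol\zeta$ and $\rho$. Put $\mathbf z(t)=\Lambda^{-1/2}(\mathbf a(t)-\mathbf a)$. Then $\mathbf z(0)=\boldsymbol\zeta$, and (16) gives

$$\|\mathbf a(t)-\mathbf a\|\le\|\mathbf z(t)\|\le\|\boldsymbol\zeta\|+\sqrt{T\mathcal D}. \tag{17}$$

In particular $\mathbb E\|\mathbf z(t)\|^2\le4T/j$.

Let $F,S$ belong to $\mathbf a$, let $F',S'$ belong to $\mathbf a(t)$, and put $Z=F'-F$. Then

$$F'S'=FS+ZS+F(F^\top Z+Z^\top F)+\mathcal N,\qquad\mathcal N=FZ^\top Z+Z(S'-S).$$

By (5) and (6), for every $\boldsymbol\varphi\in V_j$,

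$$\langle\dot{\mathbf z}+H\mathbf z,\boldsymbol\varphi\rangle=-\langle\Lambda^{1/2}\nabla L(\mathbf a),\boldsymbol\varphi\rangle-\int\langle\mathcal N,du_{\Lambda^{1/2}\boldsymbol\varphi}\rangle. \tag{18}$$

*Step 1: the remainder is small in $L^1$.* Pair the identity $Z^\top Z=F'^\top Z+Z^\top F'+S-S'$ with $Z^\top Z$. Since $\langle Z^\top F',Z^\top Z\rangle=\langle F'Z^\top,ZZ^\top\rangle$, we get

$$|Z^\top Z|\le2|F'Z^\top|+|S'-S|.$$

Substituting $F=F'-Z$ in $\mathcal N$ then gives $|\mathcal N|\le|Z|\,(3|F'Z^\top|+2|S'-S|)$. On the other hand, expanding the square shows that

$$\tfrac14|S|^2-\tfrac14|S'|^2+\langle F'S',Z\rangle+|Z|^2=\tfrac12|F'Z^\top|^2+\tfrac14|S'-S|^2+\tfrac12|Z|^2.$$

So $|\mathcal N|$ is at most a constant times the left side. Integrate over $M$ and use the convexity of the data term:

$$c\int|\mathcal N|\le L(\mathbf a)-L(\mathbf a(t))+\langle\nabla L(\mathbf a(t)),\mathbf a(t)-\mathbf a\rangle+C\|\mathbf z\|^2.$$

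The inner product equals $-\frac12\frac d{dt}\|\mathbf z\|^2$. By Lemma A.5, $\mathbb E[L(\mathbf a)-L(\mathbf a(t))]\le1/j+C\mu$. Integrating in time, we conclude that

$$\mathbb E\int_0^T\!\!\int|\mathcal N|\le CT^2/j. \tag{19}$$

We also have the crude bound

$$\mathbb E\int|\mathcal N|^{4/3}\le C\,\mathbb E\int(|F|^4+|F'|^4)\le C\qquad(0\le t\le T), \tag{20}$$

because the loss decreases along the flow.

*Step 2: a Gaussian test function.* Let $\boldsymbol\varphi(t)=e^{tH}\Pi\boldsymbol\zeta$. With this choice the left side of (18) is $\frac d{dt}\langle\mathbf z,\boldsymbol\varphi\rangle$, and the first term on the right has mean zero. Writing $Y=du_{\Lambda^{1/2}\boldsymbol\varphi(t)}$, we obtain

$$\mu\rho=\mathbb E\langle\mathbf z(T),\boldsymbol\varphi(T)\rangle+\mathbb E\int_0^T\!\!\int\langle\mathcal N,Y\rangle.$$

The operator $e^{tH}\Pi$ has norm at most $e^{-\theta t}$. So the first term is at most $Ce^{-\log^2j}$, and by (8) each $Y(t,x)$ is a centered Gaussian with $\mathbb E|Y|^2\le C\mu$.

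On the set where $|Y|\le\sqrt\mu\log j$ we use (19). On its complement we use Hölder's inequality, (20), and the Gaussian tail bound

$$\mathbb E\big[|Y|^4\mathbf 1_{\{|Y|>\sqrt\mu\log j\}}\big]\le Ce^{-c\log^2j}.$$

Altogether,

$$\mu\rho\le C\sqrt\mu\;T^2j^{-1}\log j+CTe^{-c\log^2j}.$$

Divide by $\mu=j^{-3/2}$. □

**Corollary A.7.** *For every $A$ and all sufficiently large $j$, the following holds. If $\mathbf a\in V_{j-1}$ satisfies $L(\mathbf a)\le A$, $\omega_j(\mathbf a)^2\le T_j/j$ and $\Delta_j(\mathbf a)\le1/j$, then $\|S_-\|_2\le C\theta_j$.*

*Proof.* For large $j$ we have $j^{-\tau}\le\theta_j\le c$. Since $3(n+5)\tau<(1-\tau)/2$, the hypothesis on $\omega_j$ in Proposition A.4 holds with $\theta=\theta_j$. If the conclusion failed, Propositions A.4 and A.6 would give

$$j^{-\tau(n+1)(n+5)}\le Cj^{2\tau-1/4}\log j.$$

This is false for large $j$, because $(n+1)(n+5)+2<(n+3)^2=1/(4\tau)$. □

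### A.4. Completion of the Proof

Write $L_j=L(\mathbf a_j)$, $X_j=L(\mathbf a_{j-1}+\boldsymbol\zeta_j)-L_{j-1}$ and $\Delta_j=\Delta_j(\mathbf a_{j-1})$. Let $\mathcal D_j$ be the loss released in stage $j$. Then $L_j=L_{j-1}+X_j-\mathcal D_j$, and $\Delta_j$ is the conditional mean of $\mathcal D_j$ given the earlier stages.

*Step 1: almost sure bounds.* By Lemma A.5, the sequence $(1+L_j)\prod_{i\le j}(1+C\mu_i)^{-1}$ is a nonnegative supermartingale. Hence $\sup_j\mathbb EL_j<\infty$, and summing the recursion gives $\sum_j\mathbb E\mathcal D_j<\infty$. Almost surely, therefore,

$$\sup_jL_j<\infty,\qquad\sum_j\big(\mathcal D_j+\Delta_j+\|\boldsymbol\zeta_j\|^2\big)<\infty. \tag{21}$$

By Lemma A.5 again, the variables $j^{1/8}X_j$ almost surely have absolutely summable conditional means and summable conditional variances. So $\sum_jj^{1/8}X_j$ converges almost surely.

Fix an outcome with these properties. From now on constants may depend on it. This includes a bound $A$ for the loss along the whole trajectory, which we may use in Proposition A.3 and Corollary A.7 because they are deterministic statements about $\mathbf a$. Summation by parts gives $|\sum_{j<i\le j'}X_i|\le Cj^{-1/8}$, and hence

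$$L_{j'}+\sum_{j<i\le j'}\mathcal D_i\le L_j+Cj^{-1/8}\qquad(1\le j\le j'). \tag{22}$$

*Step 2: the recent bands usually carry little weight.* By (17), during stage $j$ the weights stay within $\delta_j=\|\boldsymbol\zeta_j\|+\sqrt{T_j\mathcal D_j}$ of $\mathbf a_{j-1}$. So throughout the stage $\omega_j$ is bounded by

$$\Omega_j=\omega_j(\mathbf a_{j-1})+2\delta_j.$$

Since $\omega_{j+1}=\frac12\omega_j$ on $V_j$, we have $\Omega_{j+1}\le\frac12\Omega_j+2\delta_{j+1}$. The sequence $T_j$ increases, and $\sum_j\delta_j^2/T_j<\infty$ by (21). Young's convolution inequality now gives

$$\sum_j\Omega_j^2/T_j<\infty. \tag{23}$$

*Step 3: proof of (i).* Let $J$ be large. By (21) and (23), all but $o(J)$ of the indices $j\in(J,2J]$ satisfy $\Delta_j\le1/j$ and $\Omega_j^2\le T_j/j$. By (22), at least half of the indices in $(J,2J]$ satisfy $\mathcal D_j\le\frac2J(L_J+CJ^{-1/8})$. Choose $j$ with all three properties.

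By Corollary A.7, $\|S_-\|_2\le C\theta_j$ at $\mathbf a_{j-1}$. The eigenvalues of $S_-$ are $(1-s^2)_+$, where $s$ runs over the singular values of $F$. Thus $|S_-|$ is a 2-Lipschitz function of $F$. Since $\delta_j\le\Omega_j\le\theta_j$, we have

$$\|S_-\|_2+\omega_j(\mathbf a(t))+2^{-j}\le C\theta_j$$

throughout stage $j$. By (16) and $\lambda_{ij}\ge1/(j+1)$, at some time in this stage

$$\|\nabla L\|^2\le\frac{(j+1)\mathcal D_j}{T_j}\le C\theta_J(L_J+J^{-1/8}).$$

Apply Proposition A.3 at that time, when the loss is at least $L_j$, and then apply (22). Put $p=\frac{n+4}{n+3}\in(1,2)$, and note that $\theta_j\asymp\theta_J$ and $J^{-1/8}\le\theta_J^2$. We get

$$L_{2J}\le C\big(\sqrt{\theta_JL_J}+\theta_J\big)^p\le C\theta_J^p\Big(1+\frac{L_J}{\theta_J}\Big). \tag{24}$$

Since $\theta_J^p/\theta_{2J}\to0$, this gives $L_{2J}/\theta_{2J}\le\frac12(1+L_J/\theta_J)$ for large $J$. So $L_J/\theta_J$ is bounded along the powers of two, and (24) gives $L_J=O(\theta_J^p)$ along them. By (22), $L_j=O(\theta_j^p)$ as $j\to\infty$ through all integers. This proves (i).

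*Step 4: proof of (ii).* Fix $0<\gamma<(p-1)\tau$. By (i) and (22), $\sum_{J<j\le2J}\mathcal D_j\le C\theta_J^p$. Summing over dyadic $J$ gives

$$\sum_jj^\gamma T_j\mathcal D_j<\infty. \tag{25}$$

Let $\mathcal D_{ij}=\lambda_{ij}^{-1}\int_0^{T_j}\|\dot{\mathbf a}^{(i)}\|^2dt$ be the contribution of band $i$ to $\mathcal D_j$. Let $\mathsf l_i$ be the total length of the path of band $i$ after it is unmasked. Two applications of the Cauchy–Schwarz inequality give

$$\mathsf l_i^2\le\Big(\sum_j\sqrt{\lambda_{ij}T_j\mathcal D_{ij}}\Big)^2\le\Big(\sum_j\frac{j^{-\gamma}}{j-i+1}\Big)\sum_jj^\gamma T_j\mathcal D_{ij},$$

where the sums run over $j\ge\max(i,1)$. The first factor on the right is at most $\sum_{s\ge1}s^{-1-\gamma}$ for every $i$. So $\sum_i\mathsf l_i^2<\infty$ by (25).

Each band therefore converges. Moreover, band $i\ge1$ is bounded at all times by $\|\boldsymbol\zeta_i\|+\mathsf l_i$, which is square summable in $i$. By dominated convergence the weights converge in Euclidean norm. By (7), $u_j=u_{\mathbf a_j}$ converges in $H^1$ to a map $u_\infty$.

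The residuals $S_j$ of $u_j$ converge in $L^1$ to the residual of $u_\infty$. By (i) they converge to zero in $L^2$, and $\ell(u_j-\bar u)\to0$. Hence $du_\infty^\top du_\infty=I$ almost everywhere and $\ell(u_\infty)=\ell(\bar u)$. In particular $u_\infty$ has a 1-Lipschitz representative. Finally, the functions $|du_j|^4\le C(1+|S_j|^2)$ are uniformly integrable. Vitali's theorem and the Poincaré inequality give convergence in $W^{1,4}$. □

## B. Proof of Theorem 3.4

Now $F=du$ is a $1\times n$ matrix and $S=FF^\top-1$. This is the residual of Section 2.2 evaluated at $F^\top$. The pointwise matrix identities and inequalities in Appendix A hold for matrices of any shape, except in the proof of Proposition A.4. Transposition preserves operator norms, Frobenius norms and singular values. So, after replacing each differential by its transpose in these computations, only Proposition A.4 needs to be checked.

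At $Z=f\xi$, with $f$ scalar, the integrand of the Hessian is exactly $s_\xi f^2$, where now

$$s_\xi=S|\xi^\sharp|^2+2|F\xi^\sharp|^2.$$

Define $\phi$ as in (11) with this $s_\xi$, and take $\Psi=\phi$.

At a point where $S\le-3K\theta$ we have $|F|\le1$. Since $n\ge2$, the matrix $F$ has a unit null vector. Every unit vector $e$ within angle $c\theta$ of it satisfies $S+2|Fe|^2\le-2K\theta$. Thus Step 1 gives (12) as before.

Since $|F|\le1$ where $\phi\ne0$, we have $\phi\le C$ and $|\nabla\phi|\le C(1+|\nabla F|)$. Thus Step 2 gives (14).

In Step 3, the exact formula for the Hessian replaces the bound on $F^\top\Psi$ and gives

$$\mathbb E\langle\nabla^2L(\mathbf a)\mathbf v,\mathbf v\rangle\le\frac12\int\chi_\alpha^2s_\xi\phi^2+C\epsilon\le-c_1K\theta\int\phi^2+C\epsilon.$$

The rest of Step 3 and all of Step 4 are unchanged. So Proposition A.4 holds for the eikonal loss, and Sections A.3 and A.4 complete the proof. □
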